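\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\eb}{\mathsf{b}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{The Distribution-Free Learning Curve of Gradient Descent\\
for Overparametrized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which functions a wide ReLU network learns under every input
distribution when gradient descent (GD) fits noiseless data exactly in the
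kernel regime. Earlier guarantees of this kind require the target to lie in the
reproducing kernel Hilbert space of the Neural Tangent Kernel, which means $d/2$
derivatives in dimension $d$. We show that half a derivative is enough in every
dimension, and that for $d\ge4$ this is the exact threshold: below it, the mean
squared test error can grow polynomially with the sample size $n$. More
generally, for H\"older smoothness $\alpha>0$ and inputs of intrinsic dimension
$2\le k\le d-2$, we prove that the worst-case $L^p$ test error is
$n^{\ea+\eb}$ up to at most one logarithmic factor, where
$\ea=\max\{\frac12-\alpha,\frac1k(\frac12-\alpha),-\frac12\}$ and
$\eb=\max\{-\frac1{2k},\frac12-\frac1p\}$. In particular, for
$\frac12\le\alpha<\frac{k+1}2$, GD attains the minimax rate $n^{-\alpha/k}$ in
absolute error with no regularization and no assumption on the input density.
\end{abstract}

\section{Introduction}
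A sufficiently wide network, trained by gradient descent from a small random
initialization, predicts like the minimum norm interpolant of its data in the
reproducing kernel Hilbert space (RKHS) of the Neural Tangent Kernel (NTK).
\citet{satpathi} established this at the level of the weights. From it they
derived a test error of $O(n^{-1/2})$ for noiseless labels, as in
\citet{arora}. That bound is valid for every input distribution, but it covers
only targets in the RKHS, and these are very smooth when the dimension is large.

\citet{satpathi} remark that the Stone--Weierstrass theorem extends their result
to all continuous targets, at the cost of an approximation error. There is an
obstacle to this argument. GD receives the labels of the target and not those of
an approximating polynomial. It therefore also interpolates the difference of
the two, and it may amplify that difference away from the training points.

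In this paper we compute the worst-case amplification. We find that every
$\frac12$-H\"older target is learned under every input distribution. For any
smaller exponent and $d\ge4$, there are a fixed target and a fixed distribution
for which the test error is unbounded as $n\to\infty$. So the extension to
continuous functions fails as a statement of consistency, although far more
than the RKHS is learned. Both facts are part of a formula for the worst-case
learning curve in terms of the smoothness of the target, the intrinsic
dimension of the inputs and the test loss.

\subsection{Related work}
\begin{itemize}
\item \textbf{Gradient descent and the NTK:} The reduction of training to
kernel interpolation is developed in \citet{jacot,du,aroraexact,satpathi}. The
RKHS of the ReLU NTK is that of the Laplace kernel
\citep{geifman,chenxu,bietti}. \citet{satpathi} and \citet{karhadkar} bound the
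smallest eigenvalue of the Gram matrix through the closest pair of inputs. We
use a local version, in which each input is weighted by the distance to its own
nearest neighbor, as in \citet{rakhlin}.

\item \textbf{Generalization without noise:} For targets in the RKHS,
\citet{arora} and \citet{satpathi} give distribution-free bounds, and the method
of \citet{srebro} improves the mean squared error to $1/n$ up to logarithms.
Spectral bounds such as those of \citet{barzilai} reach beyond the RKHS, but are
expressed through the eigenfunctions of the kernel under the given distribution.

\item \textbf{Interpolation outside the RKHS:} These results are the nearest to
ours. \citet{narcowich} treat Sobolev targets with more derivatives than half the
dimension, and their bound deteriorates with the ratio of the fill distance to
the separation of the points. The same ratio appears in \citet{tuo} for random
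targets that are rougher than the kernel. \citet{ehring} study continuous
targets through the norms of the interpolation operators. Under an arbitrary
distribution there is no control of this ratio, and our bounds do not involve it.

\item \textbf{Interpolation of noisy labels:} In fixed dimension, label noise
makes Laplace and NTK interpolation inconsistent \citep{rakhlin,haas}. The
failure that we exhibit involves no noise.
\end{itemize}

\section{Problem Statement and Contribution}
Inputs lie on the unit sphere $\Sph\subset\R^d$, $d\ge2$. We append a bias
coordinate and write $\tilde x=(\sqrt d\,x,1)/\sqrt{d+1}$. The network is
\[
f(x,w)=\frac1{\sqrt m}\sum_{l=1}^m a_l\,\sigma(w_l^{\top}\tilde x),
\qquad \sigma(\cdot)=\max(0,\cdot).
\]
Up to a rescaling of the step size and the initialization, this is the model of
\citet{satpathi}. The inputs $x_1,\dots,x_n$ are i.i.d.\ from a distribution
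$\mu$ on $\Sph$, and $y_i=f^*(x_i)$. The NTK is
\begin{equation}\label{eq:ntk}
K(x,x')=\tilde x^{\top}\tilde x'\;
\frac{\pi-\arccos(\tilde x^{\top}\tilde x')}{2\pi}.
\end{equation}
Let $\cH$ be its RKHS. Put $H=[K(x_i,x_j)]$, $h(x)=[K(x,x_i)]$ and $Y=[y_i]$.
The interpolant of least $\cH$ norm is $f_{KR}(x)=h(x)^{\top}H^{+}Y$, where the
pseudoinverse accounts for repeated inputs. The trained network is as close to
$f_{KR}$ as we like once it is wide enough, so we study
\[
\cE_{n,p}(\mu,f^*)=\big(\E\,|f_{KR}(x)-f^*(x)|^p\big)^{1/p},
\qquad 1\le p<\infty.
\]
The expectation is over the training set and an independent $x\sim\mu$. For
targets of smoothness $\alpha$ and inputs of intrinsic dimension $k$, define
\begin{equation}\label{eq:exponents}
\ea=\max\Big\{\frac12-\alpha,\ \frac1k\Big(\frac12-\alpha\Big),\ -\frac12\Big\},
\qquad
\eb=\max\Big\{-\frac1{2k},\ \frac12-\frac1p\Big\}.
\end{equation}
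Our contributions are the following.
\begin{itemize}
\item We prove that the worst case of $\cE_{n,p}$ is of order $n^{\ea+\eb}$ when
$2\le k\le d-2$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Up to logarithms,
this gives the following rates for the two most common losses.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
 & 0<\alpha\le\frac12 & \frac12\le\alpha\le\frac{k+1}2 & \alpha\ge\frac{k+1}2\\ \hline
\text{mean squared error} & n^{1-2\alpha} & n^{-(2\alpha-1)/k} & n^{-1}\\
\text{mean absolute error} & n^{(k-1)/(2k)-\alpha} & n^{-\alpha/k} & n^{-(k+1)/(2k)}
\end{array}
\]
\item We show that $\alpha=\frac12$ remains the threshold for the squared loss
when the distribution and the target do not depend on $n$, and that the endpoint
is learnable (Theorem~\ref{th:threshold}).
\item We show that clipping the output does not restore a distribution-free
guarantee. For $\alpha<\frac12-\frac1{2k}$, the error can be polynomially large
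at a constant fraction of the test points (Theorem~\ref{th:lower}).
\end{itemize}

Section~\ref{sec:gd} relates the finite network to $f_{KR}$.
Section~\ref{sec:interp} gives two deterministic estimates for interpolation on
arbitrary point sets, and Section~\ref{sec:gen} contains the main theorems. All
proofs are in the appendix.

\subsection{Notation}
We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on the kernel, on
$d$ and $p$, and on the parameters $\alpha,k,C_0$ of Section~\ref{sec:assump}.
For matrices the inequality is in the positive semidefinite order. We write
$A\asymp B$ if it holds in both directions.

Let $X=\{x_i\}\subset\Sph$ be a finite set with at least two points. We identify
a function with the vector of its values on $X$. Let $K_X$ be the Gram matrix,
$Q=K_X^{-1}$ and $r_i=\min_{j\ne i}\|x_i-x_j\|$. The least $\cH$ norm of an
interpolant of $y$ is $\|y\|_X=(y^{\top}Qy)^{1/2}$. Let $e_i(y)$ be $y_i$ minus
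the value at $x_i$ of the minimum norm interpolant of the other labels. Block
inversion gives the leave-one-out formula \citep{dubrule}
\[
e_i(y)=v_i\,(Qy)_i,\qquad v_i=1/Q_{ii}=\min\{c^{\top}K_Xc:\ c_i=1\}.
\]
Suppose now that $X$ is the set of distinct values among $N=n+1$ draws from
$\mu$, and let $J$ index the values drawn exactly once. A test point that also
occurs in the training set has error zero. By exchangeability, for any
$\phi\ge0$ with $\phi(0)=0$,
\begin{equation}\label{eq:loo}
\E\,\phi\big(|f_{KR}(x)-f^*(x)|\big)
=\frac1N\,\E\sum_{i\in J}\phi\big(|e_i(f^*)|\big).
\end{equation}

\subsection{Assumptions}\label{sec:assump}
\begin{itemize}
\item The target belongs to the H\"older space $C^\alpha=C^\alpha(\R^d)$ for
some $\alpha>0$. With $j=\lceil\alpha\rceil-1$, the norm $\|f\|_\alpha$ is the
largest of the sup norms of the derivatives of order at most $j$ and the
$(\alpha-j)$-H\"older constants of those of order $j$. Thus $\alpha=1$ means
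Lipschitz.
\item The distribution belongs to the class $\cP_k$ of intrinsic (Assouad)
dimension at most $k$, for an integer $k\ge1$. This means that, for all
$0<r\le R$, a ball of radius $R$ contains at most $C_0(R/r)^k$ points of any
$r$-separated subset of the support. We take $C_0$ large enough in terms of $d$.
\end{itemize}
For $k=d-1$ the second assumption holds for every distribution on $\Sph$. We do
not assume a density or any separation of the inputs.

The next lemma contains all that we use about the kernel. It also covers the NTK
of a deep ReLU network applied to $\tilde x$, which is recalled in
Appendix~\ref{app:kernel}. Hence our results on $f_{KR}$ hold at every fixed
depth. For kernels, $\preceq$ compares Gram matrices on all finite subsets of
$\Sph$, and $\circ$ is the pointwise product.

\begin{lemma}\label{lem:kernel}
There are $\lambda,A,B>0$ such that, with
$L(x,x')=e^{-\lambda\|x-x'\|/\sqrt2}$ and $T=2L-L\circ L$,
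\[
K=A\,(L+S),\qquad 0\preceq S\preceq B\,T\preceq 2B\,L .
\]
\end{lemma}

\begin{lemma}\label{lem:eig}
For every finite $X\subset\Sph$ we have $K_X\asymp L_X\gtrsim\diag(r_i)$ and
$v_i\asymp r_i$. For every $y$,
\begin{equation}\label{eq:energy}
\sum_i\frac{e_i(y)^2}{r_i}\asymp\sum_i r_i\,(Qy)_i^2\lesssim\|y\|_X^2 .
\end{equation}
\end{lemma}

\section{Discrete-Time Gradient Descent Algorithm}\label{sec:gd}
The network is trained as follows.
\begin{itemize}
\item Draw $w_l(0)\sim\mathcal N(0,\kappa^2I_{d+1})$ and uniform signs $a_l$,
all independently. The signs stay fixed.
\item For $t=0,1,\dots$, set
$w(t+1)=w(t)-\eta\sum_{i}\big(f(x_i,w(t))-y_i\big)\nabla f(x_i,w(t))$.
\end{itemize}
The following lemma is a version of known results
\citep{du,aroraexact,satpathi} that allows repeated inputs and any $p$.

\begin{lemma}\label{lem:gd}
Fix a training set, $\epsilon,\delta\in(0,1)$ and $0<\eta\le1/n$. Let
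$\lambda_0$ be the smallest nonzero eigenvalue of $H$. There is a polynomial
$\Pi$ in $(n,\|Y\|,1/\lambda_0,1/\epsilon,1/\delta)$, depending only on $p$, for
which the following holds. If $\kappa\le1/\Pi$ and $m\ge\Pi/\kappa^2$, then with
probability at least $1-\delta$ over the initialization, $w(t)$ converges to a
point $w^*$ of zero training loss, and
\[
\|f(\cdot,w^*)-f_{KR}\|_{L^p(\mu)}\le\epsilon .
\]
\end{lemma}

Upper and lower bounds on the error of $f_{KR}$ therefore pass to the trained
network. As in \citet{satpathi}, the width depends on the separation of the
inputs through $\lambda_0$. The examples that prove Theorem~\ref{th:lower} have
separation $\gtrsim1/n$, so for them a width polynomial in $n$ suffices.

\section{The Minimum Norm Interpolant}\label{sec:interp}

\subsection{Bound on the norm of the interpolant}
Interpolating $N$ bounded labels can require an arbitrarily large norm, since
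two inputs may be arbitrarily close. For $\frac12$-H\"older labels, however, the
squared norm is $O(N)$ wherever the inputs lie.

\begin{lemma}\label{lem:norm}
Let $\|f\|_\alpha\le1$, and let $X$ consist of at most $N$ points of the support
of some $\mu\in\cP_k$.
\begin{enumerate}
\item[(a)] If $\alpha\ge\frac12$, then $\|f\|_X^2\lesssim N^{1+2\ea}$, with an
extra factor $\log N$ when $\alpha=\frac{k+1}2$.
\item[(b)] If $\alpha<\frac12$, then for every $\varepsilon\in(0,1]$ there is
$g$ with $\max_X|f-g|\lesssim\varepsilon^\alpha$ and
$\|g\|_X^2\lesssim N\varepsilon^{2\alpha-1}$.
\end{enumerate}
\end{lemma}

\textbf{Proof Idea:} We build an interpolant one scale at a time by patching
Taylor polynomials, as in Whitney's extension theorem. A correction at scale $r$
costs $r^{2\alpha-1}$, and one is needed only where a cluster of inputs splits.
There are $O(N)$ such places over all scales together. This count is the idea
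behind well-separated pair decompositions \citep{callahan}, which
\citet{fefferman} applied to $C^m$ interpolation.

\subsection{Bound on the influence of one label}
For $\alpha<\frac12$ the norm cannot control the finest scales, and we need a
second estimate. Let $\one_j$ be the vector that is $1$ at $x_j$ and $0$ on the
rest of $X$.

\begin{lemma}\label{lem:influence}
For every finite $X\subset\Sph$ and every $j$,
\[
\sum_{i\ne j}\frac{\|x_i-x_j\|}{r_i}\;e_i(\one_j)^2\lesssim1 .
\]
\end{lemma}

The weight $\|x_i-x_j\|$ was suggested by the weighted integral identities of
\citet{mayboroda} for the polyharmonic equation. Our proof uses only matrix
inequalities.

\section{Generalization}\label{sec:gen}
Define the worst-case learning curve
\[
\mathcal R_{n,p}(\alpha,k)=\sup_{\mu\in\cP_k}\ \sup_{\|f^*\|_\alpha\le1}
\cE_{n,p}(\mu,f^*),
\]
and recall the exponents $\ea$ and $\eb$ from \eqref{eq:exponents}.

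\begin{theorem}\label{th:upper}
Let $1\le k\le d-1$, $\alpha>0$, $1\le p<\infty$ and $n\ge2$. Then
\[
\mathcal R_{n,p}(\alpha,k)\lesssim n^{\ea+\eb}\log n .
\]
The logarithm can be dropped except when $\alpha=\frac{k+1}2$, when
$p=\frac{2k}{k+1}$, or when both $\alpha<\frac12$ and $p<2$.
\end{theorem}

For $\frac12\le\alpha<\frac{k+1}2$ and $p<\frac{2k}{k+1}$ the bound is
$n^{-\alpha/k}$, and no learning rule does better. Indeed, let $\mu$ be uniform
on $2n$ points with spacing of order $n^{-1/k}$ in a $k$-dimensional patch, and
put a bump of height of order $n^{-\alpha/k}$ and random sign at each point. At
least half of the signs are never observed. In this range GD thus adapts
optimally to both $\alpha$ and $k$. The next theorem shows that the exponent is
exact outside this range as well.

\begin{theorem}\label{th:lower}
Let $2\le k\le d-2$, $\alpha>0$ and $1\le p<\infty$. For all large $n$,
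\[
\mathcal R_{n,p}(\alpha,k)\gtrsim n^{\ea+\eb}.
\]
Moreover, there is $c_1>0$ such that, for all large $n$, some $\mu\in\cP_k$ and
some $f^*$ with $\|f^*\|_\alpha\le1$ satisfy
$\Prob\big(|f_{KR}(x)-f^*(x)|\ge c_1n^{\ea-1/(2k)}\big)\ge c_1$.
\end{theorem}

\textbf{Proof Sketch:} We spread two families of pairs of points over a
$k$-dimensional sheet and lift one point of each pair slightly off the sheet.
The labels of the first family are small, but they call for a steep slope across
the sheet. The labels of the second family are zero and call for no slope. When
$k\ge2$, each family has enough pairs to enforce its slope on average. The
interpolant can satisfy both only by oscillating, and this forces large
leave-one-out errors in the second family. Three choices for the first family
give the three terms of $\ea$, and two choices for the second give the two terms
of $\eb$.

\medskip
The distributions in Theorem~\ref{th:lower} depend on $n$. At $\alpha=\frac12$
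the theorem rules out a uniform rate for the squared loss, but it does not decide
whether each fixed problem is learned. Our last result answers this.

\begin{theorem}\label{th:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] For every distribution $\mu$ on $\Sph$ and every $f^*\in C^{1/2}$,
we have $\cE_{n,2}(\mu,f^*)\to0$.
\item[(b)] Let $d\ge4$. There is one distribution $\mu$ on $\Sph$ such that, for
every $\alpha\in(0,\frac12)$, all $f^*$ in a residual (hence dense) subset of
$C^\alpha$ satisfy
\[
\cE_{n,2}(\mu,f^*)^2\ge\frac{n^{1-2\alpha}}{\log^4n}
\quad\text{for infinitely many } n .
\]
\end{enumerate}
\end{theorem}

\section{Conclusions}
The smoothness that a wide ReLU network needs in order to generalize from
noiseless data under every input distribution is half a derivative, whatever the
dimension $d\ge4$. From there up to smoothness $(k+1)/2$, the implicit
regularization of GD is enough for the minimax rate in absolute error. Below it,
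the test error can grow with the amount of data.

Some cases remain open. For distributions of full dimension $k=d-1$, our results
place the exponent between its values at $k=d-2$ and $k=d-1$. These agree for the
squared loss when $\alpha\le\frac12$ or $\alpha\ge\frac d2$, but not in general.
We have also not proved lower bounds for $d\le3$, or decided whether the
logarithm in Theorem~\ref{th:upper} is ever needed.

\appendix

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
Put $z=x^{\top}x'$ and $u=\sqrt{1-z}=\|x-x'\|/\sqrt2$. Let
$J_0(s)=1-\arccos(s)/\pi$ and $J_1(s)=sJ_0(s)+\sqrt{1-s^2}/\pi$, and define
\[
\Sigma_0=\Theta_0=\frac{dz+1}{d+1},\qquad
\Sigma_\ell=J_1(\Sigma_{\ell-1}),\qquad
\Theta_\ell=\Theta_{\ell-1}J_0(\Sigma_{\ell-1})+\Sigma_\ell .
\]
The kernel \eqref{eq:ntk} is $\Phi(z)=\frac12\Sigma_0J_0(\Sigma_0)$. The NTK with
$\ell\ge1$ hidden layers and all layers trained is $\Phi(z)=\Theta_\ell$. We
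treat these together, by singularity analysis as in \citet{chenxu}.

\subsection{Taylor coefficients of the NTK}
The Taylor coefficients of $J_0$ and $J_1$ are nonnegative and sum to one.
Infinitely many are positive, including the linear one. Both coefficients of
$\Sigma_0$ are positive. Hence $\Phi(z)=\sum_j\phi_jz^j$ with every $\phi_j>0$.

The map $\Sigma_0$ sends $\{|z|\le1,\ z\ne1\}$ into the open unit disc, and $J_1$
sends that disc into itself. So $\Phi$ is analytic near every point of the closed
disc except $1$.

Near $z=1$, let $\theta_\ell=\arccos\Sigma_\ell$. Then
$\theta_0=2\arcsin\big(u\sqrt{d/(2d+2)}\big)$ is analytic in $u$, with positive
derivative at $0$. Also
$J_1(\cos\theta)=((\pi-\theta)\cos\theta+\sin\theta)/\pi=1-\theta^2/2+O(\theta^3)$.
By induction, $\theta_\ell=2\arcsin\sqrt{(1-\Sigma_\ell)/2}$ is analytic in $u$
and equals $\theta_0+O(u^2)$. Since $J_0(\Sigma_\ell)=1-\theta_\ell/\pi$ and
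$\Sigma_\ell=1+O(u^2)$, we get $\Phi=F(u)$ with $F$ analytic at $0$ and
$A_0:=-F'(0)>0$.

For a function with these analyticity properties, the transfer theorem
\citep[Theorem VI.4]{flajolet} gives
\[
\phi_j=A_0\beta_j+O(j^{-5/2}),\qquad
\beta_j=\frac{\Gamma(j-1/2)}{2\sqrt\pi\,j!}\asymp j^{-3/2}\quad(j\ge1),
\]
where $\beta_j$ are the Taylor coefficients of $1-\sqrt{1-z}$. In particular
$\phi_j/A_0\ge\beta_j(1-M/j)$ for some constant $M$.

\subsection{Comparison with the Laplace kernel}
We have
\[
e^{-\lambda u}=\frac{\lambda}{2\sqrt\pi}\int_0^\infty
e^{-s(1-z)}\,s^{-3/2}e^{-\lambda^2/(4s)}\,ds .
\]
So for $j\ge1$ the coefficient of $z^j$ in $L$ is $\lambda\beta_jm_j(\lambda)$,
where $m_j(\lambda)=\E\,e^{-\lambda^2/(4\Gamma_j)}$ and $\Gamma_j$ is a Gamma
variable of shape $j-\frac12$. The function $m_j(\lambda)$ decreases strictly to
$0$ in $\lambda$. For fixed $\lambda$ it equals $1-\lambda^2/(4j)+O(j^{-2})$.

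Choose $\lambda$ with $\lambda^2/4>M$. Then $\beta_jm_j(\lambda)\le\phi_j/A_0$
for all but finitely many $j$. Increasing $\lambda$ preserves these inequalities
and eventually gives the remaining ones, as well as
$e^{-\lambda}\le\lambda\phi_0/A_0$. With $A=A_0/\lambda$, the coefficients of
$S=\Phi/A-L$ are then nonnegative and $O(j^{-5/2})$.

The constant coefficient of $T=2e^{-\lambda u}-e^{-2\lambda u}$ is positive. The
others are $2\lambda\beta_j(m_j(\lambda)-m_j(2\lambda))$, which are positive and
of order $j^{-5/2}$. So $BT-S$ has nonnegative coefficients for some $B$. A power
series in $x^{\top}x'$ with nonnegative coefficients is a positive semidefinite
kernel. Finally $2L-T=L\circ L\succeq0$. \qed

\medskip
Multiplying $K$ by a constant does not change $f_{KR}$. Except in
Appendix~\ref{app:gd}, we take $A=1$ from now on.

\section{Proof of Lemma \ref{lem:eig}}
Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on the unit ball and is
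supported in the open ball of radius $2$. A \emph{bump of level $\ell\ge0$} is a
smooth function $\psi$, supported in a ball of radius $\lesssim2^{-\ell}$, with
$|\partial^\beta\psi|\lesssim2^{\ell|\beta|}$ for $|\beta|\le d+1$.

Let $\|\cdot\|_L$ be the norm of the RKHS of $L$ on $\R^d$. The Fourier transform
of the Laplace kernel is of order $(1+|\xi|)^{-d-1}$, so
$\|g\|_L^2\asymp\int|\hat g|^2(1+|\xi|)^{d+1}d\xi$
\citep[Theorem 10.12]{wendland}. Also
$\|g\|_X^2\le g^{\top}L_X^{-1}g\le\|g\|_L^2$.

\subsection{Sums of bumps}
Let $g=\sum_\ell g_\ell$ be a finite sum, where
$g_\ell=\sum_a\theta_{\ell a}\psi_{\ell a}$ and, for each $\ell$, the
$\psi_{\ell a}$ are bumps of level $\ell$ whose supports have bounded overlap.
We claim that
\begin{equation}\label{eq:bumps}
\|g\|_L^2\lesssim\sum_{\ell,a}2^\ell\theta_{\ell a}^2 .
\end{equation}
Put $W_\ell(\xi)=2^{\ell(d+1)}(1+2^{-\ell}|\xi|)^{2d+2}$. Plancherel's theorem
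and the derivative bounds give
$\int W_\ell|\hat g_\ell|^2\lesssim2^{\ell(d+1)}2^{-\ell d}\sum_a\theta_{\ell a}^2$.
Summing geometric series over $2^\ell\ge|\xi|$ and over $2^\ell<|\xi|$ gives
$\sum_\ell1/W_\ell\lesssim(1+|\xi|)^{-d-1}$. The claim follows from
$|\hat g|^2\le(\sum_\ell1/W_\ell)(\sum_\ell W_\ell|\hat g_\ell|^2)$.

\subsection{Putting it all together}
Choose $\ell_i$ with $r_i/8<2^{-\ell_i}\le r_i/4$. The terms of
$\sum_iy_i\chi(2^{\ell_i}(x-x_i))$ have disjoint supports, and the sum
interpolates $y$. By \eqref{eq:bumps}, $L_X^{-1}\lesssim\diag(1/r_i)$, that is,
$L_X\gtrsim\diag(r_i)$. Lemma~\ref{lem:kernel} gives $K_X\asymp L_X$.

The variational formula for $v_i$ now gives $v_i\gtrsim r_i$. Taking
$c=\one_i-\one_j$, with $x_j$ a nearest neighbor of $x_i$, gives
$v_i\lesssim r_i$. This proves the first relation in \eqref{eq:energy}. The second
is $\sum_ir_i(Qy)_i^2\lesssim(Qy)^{\top}K_X(Qy)=\|y\|_X^2$. \qed

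\section{Proof of Lemma \ref{lem:gd}}\label{app:gd}
Put $\rho=2(\|Y\|+1)/\lambda_0$ and $R=\rho\sqrt{n/m}$. Let $\nu(x)$ be the
fraction of neurons with $|w_l(0)^{\top}\tilde x|\le R$, and define
\begin{align*}
D(x,x')&=\big|\nabla f(x,w(0))^{\top}\nabla f(x',w(0))-K(x,x')\big|+\nu(x)+\nu(x'),\\
\Xi(x)&=|f(x,w(0))|+\sum_iD(x,x_i).
\end{align*}
Then $D\le4$ and $\E D\le m^{-1/2}+2R/\kappa$. With Khintchine's inequality for
$f(x,w(0))$, we get for every $x$
\[
(\E\,\Xi(x)^p)^{1/p}\le\gamma_0:=C_p\kappa+4n\,(m^{-1/2}+2R/\kappa)^{1/p}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_i\Xi(x_i)+\|\Xi\|_{L^p(\mu)}\le\gamma:=(n+1)\gamma_0/\delta .
\]
Choose $\Pi$ so that $\gamma\le\min(1,\lambda_0/2)$ and
$(1+\rho)(1+\sqrt n/\lambda_0)\gamma\le\epsilon$.

Let $u(t)=[f(x_i,w(t))-y_i]$. This vector takes equal values at repeated inputs,
so it lies in the range of $H$. Suppose that every $w_l$ is within $R$ of $w_l(0)$
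at times $t$ and $t+1$. Only the neurons counted by $\nu(x)$ can then have changed
their activation at $x$, and difference quotients of $\sigma$ lie in $[0,1]$.
Hence, for every $x$,
\begin{equation}\label{eq:step}
\big|f(x,w(t+1))-f(x,w(t))+\eta\,h(x)^{\top}u(t)\big|\le\eta\,\Xi(x)\,\|u(t)\| .
\end{equation}
Since $\eta\|H\|\le1$, this gives $\|u(t+1)\|\le(1-\eta\lambda_0/2)\|u(t)\|$.

Conversely, if this contraction holds at all steps before $t$, then
$\eta\sum_{s\le t}\|u(s)\|\le\rho$, and so
$\|w_l(t+1)-w_l(0)\|\le\rho\sqrt{n/m}=R$. By induction both statements hold for
all $t$. Thus $w(t)$ converges to a point $w^*$ of zero loss.

Let $\theta=-\eta\sum_tu(t)$. Summing \eqref{eq:step} gives
$|f(x,w^*)-h(x)^{\top}\theta|\le(1+\rho)\Xi(x)$. At the training inputs this says
$\|Y-H\theta\|\le(1+\rho)\gamma$, so
$\|\theta-H^+Y\|\le(1+\rho)\gamma/\lambda_0$. As $\|h(x)\|\le\sqrt n$, we obtain
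$\|f(\cdot,w^*)-f_{KR}\|_{L^p(\mu)}\le(1+\rho)(1+\sqrt n/\lambda_0)\gamma\le\epsilon$.
\qed

\section{Proof of Lemma \ref{lem:norm}}
Choose $X_0\subset X_1\subset\cdots$ so that $X_\ell$ is a maximal
$2^{-\ell}$-separated subset of $X$. Let $X_\ell=\emptyset$ for $\ell<0$, and put
$n_\ell=|X_\ell\setminus X_{\ell-1}|$. Then
\begin{equation}\label{eq:counts}
\sum_\ell n_\ell\le N,\qquad n_\ell\le C_02^{\ell k}.
\end{equation}
For $u\in X_\ell$ let $\chi_{\ell,u}(x)=\chi(2^\ell(x-u))$. At each level these
functions have bounded overlap, and their sum is at least $1$ on $X$. Fix a smooth
function $\iota$ on $\R$ with $\iota(s)=1/s$ for $s\ge1$, and set
$\psi_{\ell,u}=\chi_{\ell,u}\,\iota(\sum_{u'}\chi_{\ell,u'})$. These are bumps of
level $\ell$. On $X$ they are nonnegative and sum to one.

Let $P_u$ be the Taylor polynomial of $f$ at $u$ of degree
$\lceil\alpha\rceil-1$, and let $f_\ell=\sum_{u\in X_\ell}P_u\psi_{\ell,u}$. On
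$X$ we have $|f-f_\ell|\lesssim2^{-\ell\alpha}$. For $\ell\ge1$, the difference
$f_\ell-f_{\ell-1}$ agrees on $X$ with
\[
g_\ell=\sum_{u\in X_\ell}\ \sum_{u'\in X_{\ell-1}}
(P_u-P_{u'})\,\psi_{\ell,u}\,\psi_{\ell-1,u'} .
\]
A term vanishes unless $0<\|u-u'\|<6\cdot2^{-\ell}$. By Taylor's theorem, each
remaining term is $2^{-\ell\alpha}$ times a bump of level $\ell$, and their
supports have bounded overlap.

We now count these terms. The points $u$ and $u'$ cannot both lie in $X_{\ell-3}$,
which is $8\cdot2^{-\ell}$-separated. So one of them lies in
$X_\ell\setminus X_{\ell-3}$, and there are boundedly many choices for the other.
Hence $g_\ell$ has $\lesssim n_\ell+n_{\ell-1}+n_{\ell-2}$ nonzero terms. The
function $f_0$ is a sum of $n_0$ bumps of level $0$. Applying \eqref{eq:bumps} to
$f_0+g_1+\dots+g_j$ gives
\begin{equation}\label{eq:fj}
\|f_j\|_X^2\lesssim\sum_{\ell\le j}n_\ell\,2^{\ell(1-2\alpha)} .
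\end{equation}
For (b), take $g=f_j$ with $2^{-j}\asymp\varepsilon$ and use $\sum n_\ell\le N$.
For (a), let $j\to\infty$ in \eqref{eq:fj} and split the sum at $2^{\ell k}=N$.
By \eqref{eq:counts},
\[
\|f\|_X^2\lesssim\sum_{2^{\ell k}\le N}2^{\ell(k+1-2\alpha)}+N^{1+(1-2\alpha)/k}.
\]
This is of order $N^{1+(1-2\alpha)/k}$, $\log N$ or $1$, according as $\alpha$ is
less than, equal to or greater than $\frac{k+1}2$. \qed

\section{Proof of Lemma \ref{lem:influence}}
In this proof $K,L,S,T$ denote Gram matrices on $X$. Since
$e_i(\one_j)=v_iQ_{ij}$ and $v_i\asymp r_i$, we must show that
\begin{equation}\label{eq:goal}
\sum_{i\ne j}\|x_i-x_j\|\,r_i\,Q_{ij}^2\lesssim1 .
\end{equation}

\subsection{The Laplace kernel}
Let $c=L^{-1}\one_j$, $l=L\one_j$ and $G=L-ll^{\top}$. As $L_{jj}=1$, the number
$a^{\top}Ga$ is the minimum of $a^{\top}La$ over the coordinate $a_j$. So
$G\succeq0$, its $j$-th row and column vanish, and $G\gtrsim\diag(r_i)$ on the
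other indices by Lemma~\ref{lem:eig}. Also
$G_{ii}=1-l_i^2\gtrsim\|x_i-x_j\|$. The Schur product theorem gives
\begin{equation}\label{eq:schur}
\sum_{i\ne j}\|x_i-x_j\|\,r_i\,c_i^2\lesssim c^{\top}(G\circ G)c .
\end{equation}
Put $b=c\circ l$ and $\beta=l^{\top}b$. Using $L\circ L=2L-T$, $c^{\top}Lc=c_j$
and $b^{\top}Lb=b^{\top}Gb+\beta^2$, we find
\[
c^{\top}(G\circ G)c=c^{\top}(L\circ L)c-2b^{\top}Lb+\beta^2
=2c_j-c^{\top}Tc-2b^{\top}Gb-\beta^2 .
\]
Since $l^{\top}c=1$, we have $Gc=\one_j-l$. Hence $c^{\top}Gc=c_j-1$ and
$b^{\top}Gc=c_j-\beta$. The inequality $(b-c)^{\top}G(b-c)\ge0$ now reads
$b^{\top}Gb\ge c_j+1-2\beta$. When we substitute this, $c_j$ cancels:
\begin{equation}\label{eq:cancel}
c^{\top}(G\circ G)c+c^{\top}Tc\le-2+4\beta-\beta^2\le2 .
\end{equation}
Both terms on the left are nonnegative, so each is at most $2$. By
\eqref{eq:schur}, inequality \eqref{eq:goal} holds with $c_i$ in place of $Q_{ij}$.

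\subsection{The NTK}
Let $\Delta=c-Q\one_j$. Then $K\Delta=Sc$. As $0\preceq S\preceq K$, the
Cauchy--Schwarz inequality gives
\[
\Delta^{\top}K\Delta=\Delta^{\top}Sc\le(\Delta^{\top}K\Delta)^{1/2}(c^{\top}Sc)^{1/2}.
\]
By Lemma~\ref{lem:kernel} and \eqref{eq:cancel},
$c^{\top}Sc\le B\,c^{\top}Tc\le2B$. Lemma~\ref{lem:eig} then gives
$\sum_ir_i\Delta_i^2\lesssim1$. Since $Q_{ij}=c_i-\Delta_i$ and
$\|x_i-x_j\|\le2$, this proves \eqref{eq:goal}. \qed

\section{Proof of Theorem \ref{th:upper}}
Let $\|f\|_\alpha\le1$, and let $X$ have at most $N=n+1$ points in the support of
$\mu\in\cP_k$. By \eqref{eq:loo}, it suffices to prove the deterministic bound
$\|e(f)\|_p\lesssim N^{\ea+\eb+1/p}$, with the stated logarithms.

For $p<2$ put $q=p/(2-p)\ge1$, $W=\sum_{j\le N}j^{-q/k}$ and
$\Omega=W^{1/(2q)}$. For $p\ge2$ put $\Omega=1$. Since
$\frac1{2q}=\frac1p-\frac12$, in both cases
\[
\Omega\lesssim N^{\eb+1/p-1/2},
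\]
with an extra factor of at most $\sqrt{\log N}$ when $q=k$, that is, when
$p=\frac{2k}{k+1}$. So our aim is $\|e(f)\|_p\lesssim N^{1/2+\ea}\,\Omega$.

Let $p<2$, and consider the points of $X$ that lie in a given ball of radius $R$
and have $r_i\le R$. Those with $r_i\ge r$ are $r$-separated, so the $j$-th
largest $r_i$ is $\lesssim Rj^{-1/k}$. Summing over these points,
\begin{equation}\label{eq:pack}
\sum(r_i/R)^q\lesssim W .
\end{equation}
For any positive weights $t_i$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|e\|_p\le\Big(\sum_ie_i^2/t_i\Big)^{1/2}\Big(\sum_it_i^q\Big)^{1/(2q)} .
\end{equation}
Take $t_i=r_i$ and $R=2$, and use \eqref{eq:energy}. For $p\ge2$ use
$\|e\|_p\le\|e\|_2$ and $r_i\le2$ instead. In both cases, for every $y$,
\begin{equation}\label{eq:ep}
\|e(y)\|_p\lesssim\Omega\,\|y\|_X .
\end{equation}

\subsection{The case $\alpha\ge1/2$}
The claim follows from \eqref{eq:ep} and Lemma~\ref{lem:norm}(a), with an extra
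factor $\sqrt{\log N}$ when $\alpha=\frac{k+1}2$.

\subsection{The case $\alpha<1/2$}
Here $N^{1/2+\ea}=N^{1-\alpha}$. Take $g$ from Lemma~\ref{lem:norm}(b) with
$\varepsilon=1/N$, and write
\begin{equation}\label{eq:split}
e(f)=e(g)+\sum_j(f-g)(x_j)\,e(\one_j).
\end{equation}
By \eqref{eq:ep}, $\|e(g)\|_p\lesssim N^{1-\alpha}\Omega$. Also
$\sum_j|f-g|(x_j)\lesssim N^{1-\alpha}$. Since $e_j(\one_j)=1$ and
$r_i\le\|x_i-x_j\|$, Lemma~\ref{lem:influence} gives $\|e(\one_j)\|_2\lesssim1$.
This proves the claim for $p\ge2$.

Now let $p<2$ and $\varepsilon'=N^{-2/\alpha}$. If $r_i\le\varepsilon'$, the same
decomposition with $\varepsilon'$ in place of $\varepsilon$, together with
\eqref{eq:energy}, gives
\[
|e_i(f)|\lesssim\big(r_iN(\varepsilon')^{2\alpha-1}\big)^{1/2}
+N(\varepsilon')^{\alpha}\lesssim1/N .
\]
These indices contribute $\lesssim1$ to $\|e(f)\|_p$.

Let $I=\{i:r_i>\varepsilon'\}$. For each $j$, the points of $I\setminus\{j\}$ lie
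in $\lesssim\log N$ dyadic shells around $x_j$. Applying \eqref{eq:pack} in each
shell gives $\sum_{i\in I\setminus\{j\}}(r_i/\|x_i-x_j\|)^q\lesssim W\log N$. Now
use \eqref{eq:holder} with $t_i=r_i/\|x_i-x_j\|$, and Lemma~\ref{lem:influence}.
This gives $\|e(\one_j)\|_{\ell^p(I)}\lesssim\Omega\sqrt{\log N}$. By
\eqref{eq:split},
$\|e(f)\|_{\ell^p(I)}\lesssim N^{1-\alpha}\Omega\sqrt{\log N}$. \qed

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
We give the construction in a local form, so that it also yields
Theorem~\ref{th:threshold}(b). Since $k+1\le d-1$, there is a smooth embedding
$\Psi:[0,1]^k\times[0,1]\to\Sph$, which we write as $\Psi(z,\zeta)$. Fix the
following:
\begin{itemize}
\item an open set $\cO\subset\R^d$ that contains the image of $\Psi$, and a point
$o\in\Sph\setminus\cO$;
\item a smooth function $g$, compactly supported in $\cO$, with
$g(\Psi(z,\zeta))=\zeta$, and $B_g=\max(1,\|g\|_L)$;
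\item a number $\omega\in(0,\frac12]$, and $q=\frac12(1-e^{-\omega})^2$.
\end{itemize}
Implied constants in this appendix may depend on these choices.

\subsection{The distribution}
Let $\Lambda\ge1$ and $\ell_0$ be large constants, to be chosen in
Appendix~\ref{app:conflict}, with $2^{\ell_0(k-1)}\ge3\Lambda^2$. This is
possible because $k\ge2$. Let $\ell_n$ be the largest integer with
$2^{\ell_nk}\le N/4$, and take $n$ large enough that $\ell_n\ge\ell_0$.

A \emph{family} has a level $\ell$, a size $M=2^{\ell k}$, a gap $s$ and a height
$\tau=\Lambda\sqrt{s/M}$. We use three types.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|cc|ccc}
\text{type}&\ell&s&\text{order of }M&\text{order of }s&\text{order of }\tau\\ \hline
\text{tight}&\ell_n&\Lambda^2/M&n&n^{-1}&n^{-1}\\
\text{fine}&\ell_n&2^{-\ell}/3&n&n^{-1/k}&n^{-1/2-1/(2k)}\\
\text{coarse}&\ell_0&2^{-\ell}/3&1&1&1
\end{array}
\]
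In each case $\tau\le s\le2^{-\ell}/3$.

Take two families of any types, with parameters $(\ell_1,M_1,s_1,\tau_1)$ and
$(\ell_2,M_2,s_2,\tau_2)$. The first consists of the pairs
$\{z,\,z+(s_1,0,\dots,0)\}$ with $z\in2^{-\ell_1}\{0,\dots,2^{\ell_1}-1\}^k$. The
second is defined in the same way and then shifted by $2^{-\ell_2}/3$ in the
second coordinate. We have the following separation property.
\begin{equation}\label{eq:sep}
\text{Points of distinct pairs, of levels $\ell$ and $\ell'$, are at distance at
least } \tfrac13\,2^{-\max(\ell,\ell')}.
\end{equation}
Within a family this is clear. Across the families, the difference of the second
coordinates, multiplied by $3\cdot2^{\max(\ell_1,\ell_2)}$, is an integer that is
not divisible by $3$.

In each pair $j$, use an independent fair coin to name one point $z_j^+$ and the
other $z_j^-$. Put $x_j^+=\Psi(z_j^+,\tau)$ and $x_j^-=\Psi(z_j^-,0)$, where
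$\tau$ is the height of the family. Let $Z$ be the set of all these points, so
that $|Z|\le N$. Let $Z_1^+$ and $Z_2^+$ be the lifted points of the two families.

Call $\mu$ \emph{admissible} if it is purely atomic, gives mass $\omega/N$ to each
point of $Z$, has no other mass in $\cO$, and satisfies $\mu(\{o\})\ge\frac12$.
Let $X$ be the set of distinct values among $N$ draws from such a $\mu$. We use the
labels
\[
y=\tau_1\ \text{ on } Z_1^+,\qquad y=0\ \text{ on the rest of the support of }\mu .
\]

\subsection{Lower bound on $\|y\|_X$}\label{app:conflict}
In this subsection the implied constants do not depend on $\Lambda$ or $\ell_0$.
For signed measures write $\langle c,c'\rangle=\iint L\,dc\,dc'$. Let $I_j$ be the
indicator that both points of pair $j$ belong to $X$, and define
\[
c=\sum_jb_jI_j\Delta_j,\qquad
\Delta_j=\frac{\delta_{x_j^+}-\delta_{x_j^-}}{\tau},\qquad
b_j=\begin{cases}\phantom{-}1/M_1&\text{in the first family,}\\
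-1/M_2&\text{in the second family.}\end{cases}
\]
This measure is supported on $X$. All points of $Z$ have the same mass, so the
$I_j$ are exchangeable and independent of the coins. Also
$\langle\Delta_j,\Delta_j\rangle\lesssim s/\tau^2=M/\Lambda^2$. Averaging over the
sample and the coins gives
\begin{equation}\label{eq:cc}
\E\langle c,c\rangle\lesssim\Lambda^{-2}
+\Big|\sum_{j\ne j'}b_jb_{j'}\langle\E\Delta_j,\E\Delta_{j'}\rangle\Big| .
\end{equation}

If pair $j$ is $\{z,z'\}$, then
\[
\E\Delta_j=\frac1{2\tau}\big(\delta_{\Psi(z,\tau)}-\delta_{\Psi(z,0)}
+\delta_{\Psi(z',\tau)}-\delta_{\Psi(z',0)}\big).
\]
Let $\nu_j$ be the uniform probability measure on $\{z,z'\}\times[0,\tau]$. For
$\xi=(z,\zeta)$ and $\xi'=(z',\zeta')$ put
$F(\xi,\xi')=\partial_\zeta\partial_{\zeta'}L(\Psi(\xi),\Psi(\xi'))$. Then for
$j\ne j'$,
\[
\langle\E\Delta_j,\E\Delta_{j'}\rangle=\iint F\,d\nu_j\,d\nu_{j'},\qquad
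|F|\lesssim\|\xi-\xi'\|^{-1},\qquad\|\nabla F\|\lesssim\|\xi-\xi'\|^{-2}.
\]
Let $\varepsilon=2^{-\ell_0/3}$. With a smooth cutoff, split $F=F_1+F_2$, where
$F_1$ vanishes for $\|\xi-\xi'\|\le\varepsilon$ and $F_2$ vanishes for
$\|\xi-\xi'\|\ge2\varepsilon$. We bound their contributions to the sum in
\eqref{eq:cc} separately.
\begin{itemize}
\item The function $F_1$ has Lipschitz constant $\lesssim\varepsilon^{-2}$. Its
terms with $j=j'$ vanish, since $\nu_j$ is supported on a set of diameter less
than $\varepsilon$. So it contributes $\iint F_1\,d\nu\,d\nu$, where
$\nu=\sum_jb_j\nu_j$. The measure $\nu$ is a difference of two probability
measures. Each arises from Lebesgue measure on $[0,1]^k\times\{0\}$ by moving mass
a distance $\lesssim2^{-\ell_0}$. The contribution is therefore
$\lesssim\varepsilon^{-2}2^{-\ell_0}=\varepsilon$.
\item For $F_2$, by symmetry it suffices to fix $j$ and sum over $j'\ne j$ in a
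family whose level $\ell'$ is at least that of $j$. The points of that family form
two grids of mesh $2^{-\ell'}\le\varepsilon$. By \eqref{eq:sep} and $k\ge2$,
\[
\sum_{j'}|b_{j'}|\iint|F_2|\,d\nu_j\,d\nu_{j'}
\lesssim2^{-\ell'k}\sum_{1\le t\lesssim\varepsilon2^{\ell'}}
\frac{t^{k-1}}{t\,2^{-\ell'}}\lesssim\varepsilon^{k-1}\le\varepsilon .
\]
As $\sum_j|b_j|=2$, this contribution is also $\lesssim\varepsilon$.
\end{itemize}
Since $K_X\lesssim L_X$, we have shown that
$\E\,c^{\top}K_Xc\lesssim\Lambda^{-2}+2^{-\ell_0/3}$. We now fix $\Lambda$, and then
$\ell_0$, so that
\[
\E\,c^{\top}K_Xc\le\frac q4\Big(\frac q{4B_g}\Big)^2 .
\]

On the other hand, $c^{\top}y$ is the average of $I_j$ over the first family. It
lies in $[0,1]$, and its mean tends to $2q$ as $n\to\infty$. So for large $n$ we
have $\Prob(c^{\top}y\ge q/2)\ge q/2$. By Markov's inequality, the event
\[
\mathcal G=\big\{c^{\top}y\ge q/2,\ \ (c^{\top}K_Xc)^{1/2}\le q/(4B_g)\big\}
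\]
has probability at least $q/4$. Fix an outcome of the coins for which its
conditional probability is at least $q/4$. The event depends only on $X\cap Z$, so
the same outcome works for every admissible $\mu$. Finally,
$c^{\top}y\le(c^{\top}K_Xc)^{1/2}\|y\|_X$, and hence
\begin{equation}\label{eq:large}
\|y\|_X\ge2B_g\ge2\qquad\text{on }\mathcal G .
\end{equation}

\subsection{Leave-one-out errors in the second family}
From here on, constants may depend on $\Lambda$ and $\ell_0$. For large $n$, each
lifted point of a family with gap $s$ is at distance $\gtrsim s$ from the rest of
the support of $\mu$. Indeed, its partner is at distance $\gtrsim s$, and the
complement of $\cO$ is at a fixed positive distance. The other pairs are handled by
\eqref{eq:sep}, except when the point belongs to a coarse family and the other
family has level $\ell_n$. In that case the point has a fixed positive height, while
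the heights in the other family tend to zero.

On $X$, the vector $g-y$ equals $\tau_2$ on $Z_2^+$ and vanishes elsewhere. Since
$\|g\|_X\le B_g$, inequality \eqref{eq:large} shows that on $\mathcal G$,
\[
-\tau_2\sum_{x_i\in X\cap Z_2^+}(Qy)_i=y^{\top}Qy-g^{\top}Qy
\ge\|y\|_X^2-B_g\|y\|_X\ge\tfrac12\|y\|_X^2 .
\]
Let $U$ be the set of indices in this sum with $\tau_2|(Qy)_i|\ge1/M_2$. The other
indices contribute at most $1\le\frac14\|y\|_X^2$. By the Cauchy--Schwarz
inequality, \eqref{eq:energy} and $r_i\gtrsim s_2$,
\[
\tfrac14\|y\|_X^2\le\tau_2\sum_{i\in U}|(Qy)_i|
\lesssim\tau_2\,(|U|/s_2)^{1/2}\,\|y\|_X .
\]
Thus, on $\mathcal G$,
\begin{equation}\label{eq:many}
|U|\gtrsim\frac{s_2}{\tau_2^2}\asymp M_2,\qquad
|e_i(y)|=v_i|(Qy)_i|\gtrsim\frac{s_2}{M_2\tau_2}\asymp\tau_2\quad(i\in U).
\end{equation}

\subsection{Putting it all together}
To use \eqref{eq:loo} we need the points of $U$ to be drawn only once. Fix
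$x_i\in Z$. Condition on which draws fall in $\{x_i,o\}$, say $t\le N$ of them, and
on the values of all other draws. The number $V$ of draws equal to $x_i$ is binomial
with parameters $t$ and $\theta\le1/N$. Both points occur exactly when
$1\le V\le t-1$, and on this event $X$ is determined. For $t\ge2$,
\[
\Prob(V=1\mid1\le V\le t-1)\ge\frac{t\theta(1-\theta)^{t-1}}{t\theta}\ge\frac1e .
\]
So, given any value of $X$ that contains $o$, each point of $X\cap Z$ is drawn
exactly once with probability at least $1/e$. Also $\Prob(o\notin X)\le2^{-N}$.

Let $\varphi(x)=\tau_1\sum_{u\in Z_1^+}\chi\big((x-u)/(c_2s_1)\big)$, with $c_2>0$
a small constant. Since the lifted points are isolated, the terms have disjoint
supports and $\varphi=y$ on the support of $\mu$. Hence
$|\partial^\beta\varphi|\lesssim\tau_1s_1^{-|\beta|}$ for
$|\beta|\le\lceil\alpha\rceil$. Combining this with \eqref{eq:loo} and
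\eqref{eq:many}, we obtain $c_3>0$ such that, for all large $n$, every admissible
$\mu$ and the target $\varphi$,
\begin{equation}\label{eq:main}
\|\varphi\|_\alpha\lesssim\tau_1s_1^{-\alpha},\qquad
\Prob\big(|f_{KR}(x)-\varphi(x)|\ge c_3\tau_2\big)\gtrsim\frac{M_2}{n}.
\end{equation}
The set $Z$ and the function $\varphi$ do not depend on $\alpha$, and the constants
are uniform over $\alpha\in(0,1]$.

To prove the theorem, take $\omega=\frac12$, fix $\Psi$ in terms of $d$ and $k$, and
put all the remaining mass at $o$. The support lies in
$\Psi([0,1]^k\times\{0,\tau_1,\tau_2\})\cup\{o\}$, so $\mu\in\cP_k$ when $C_0$ is
large in terms of $d$. For a tight, fine or coarse first family,
$s_1^\alpha/\tau_1$ has order
\[
n^{\frac12+(\frac12-\alpha)},\qquad n^{\frac12+\frac1k(\frac12-\alpha)}
\qquad\text{or}\qquad1,
\]
respectively. Choose the type that gives the largest of these, which is
$n^{1/2+\ea}$, and let $f^*=\varphi/\|\varphi\|_\alpha$. The error is linear in the
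target, so \eqref{eq:main} gives the following.
\begin{itemize}
\item If the second family is fine, the error is $\gtrsim n^{\ea-1/(2k)}$ with
probability $\gtrsim1$. This is the last claim of the theorem.
\item If it is coarse, the error is $\gtrsim n^{\ea+1/2}$ with probability
$\gtrsim1/n$, so $\cE_{n,p}\gtrsim n^{\ea+1/2-1/p}$.
\end{itemize}
The larger of the two lower bounds on $\cE_{n,p}$ is $n^{\ea+\eb}$. \qed

\section{Proof of Theorem \ref{th:threshold}}
\subsection{Part (a)}
We may assume $\|f^*\|_{1/2}\le1$. Lemma~\ref{lem:norm}(a) with $k=d-1$ gives
$\|f^*\|_X^2\lesssim N$. By \eqref{eq:loo} and \eqref{eq:energy},
\[
\cE_{n,2}(\mu,f^*)^2\lesssim\E\max_{i\in J}r_i ,
\]
where an empty maximum is $0$. Partition $\Sph$ into finitely many cells of diameter
at most $\varepsilon$, with masses $p_a$. If $r_i>\varepsilon$ for some $i\in J$,
then some cell receives exactly one draw. This has probability at most
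$\sum_aNp_a(1-p_a)^{N-1}$, which tends to $0$. Since $r_i\le2$ and $\varepsilon$ is
arbitrary, $\cE_{n,2}\to0$.

\subsection{Part (b)}
Take $k=2$. Choose embeddings $\Psi_1,\Psi_2,\dots$ whose images have pairwise
disjoint neighborhoods $\cO_j$, none of which contains the point $o$. For each $j$,
apply Appendix~\ref{app:lower} with $\omega_j=2^{-j-1}$, a tight first family and a
coarse second family. By \eqref{eq:main} there is $\gamma_j>0$ such that, for all
large $n$, all admissible $\mu$ and all $\alpha\in(0,\frac12)$,
\[
\cE_{n,2}(\mu,\varphi)\ge\gamma_j\,n^{1/2-\alpha}\,\|\varphi\|_\alpha .
\]
Choose $n_1<n_2<\cdots$ so large that this holds at $n=n_j$ and
$\gamma_j\ge1/\log n_j$. Let $Z^{(j)}\subset\cO_j$ be the corresponding set of
points. Give each of its points mass $\omega_j/(n_j+1)$. These masses sum to at most
$\frac12$, and we put the rest at $o$. The resulting $\mu$ is admissible for every
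$j$ and does not depend on $\alpha$.

Fix $\alpha\in(0,\frac12)$. The maps
\[
f\longmapsto n_j^{\alpha-1/2}\,(\log n_j)^2\,\cE_{n_j,2}(\mu,f)
\]
are seminorms on the Banach space $C^\alpha$. Each is continuous by
Theorem~\ref{th:upper} with $k=d-1$, and the $j$-th has norm at least $\log n_j$. By
the Banach--Steinhaus theorem, the set of $f$ at which these seminorms are unbounded
is residual. For each such $f$ we have
$\cE_{n_j,2}(\mu,f)^2\ge n_j^{1-2\alpha}/\log^4n_j$ for infinitely many $j$. \qed

\end{document}
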